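# McKean–Vlasov optimal control: how the strong dynamic programming principle fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djete, Possamaï and Tan proved the dynamic programming principle for the strong formulation of McKean–Vlasov control with Lipschitz coefficients and lower semi-continuous rewards. We study what remains of it for Borel rewards, in the absence of common noise. Consider $\mathrm dX=\alpha\,\mathrm dW$ in dimension one, with a compact control set $U$ containing two different absolute values, a square-integrable initial law of infinite support, and bounded Borel rewards depending on the law of the path. We find all the functions of the intermediate time which occur as the right-hand side of the principle. If $U\cap(-U)=\emptyset$, the principle holds at all times. If $U=-U$, it holds outside a countable set, which can be arbitrary. Otherwise, the right-hand side is an arbitrary bounded upper semi-analytic function below the value, and an upper semi-continuous reward can make the principle fail at every intermediate time. The countable bound extends to Borel path-dependent coefficients of linear growth and bounded running rewards, provided that one Brownian coordinate does not enter the dynamics. Scalar, uniformly elliptic examples show that none of the semi-continuity, Lipschitz and growth hypotheses of the original theorem can be dropped.

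## 1 Introduction

This paper concerns the dynamic programming principle (DPP) for McKean–Vlasov control in its strong formulation, where the control is adapted to the initial path and to the driving Brownian motion. For classical control problems, the DPP requires no regularity of the rewards; see El Karoui and Tan [8] and Claisse, Talay and Tan [3]. Djete, Possamaï and Tan [6] obtained the same for the weak formulation of the McKean–Vlasov problem, and for controls adapted to the common noise, extending Pham and Wei [12].

Their result for the general strong formulation, [6, Theorem 3.4], is more restrictive. It assumes Lipschitz coefficients, and lower semi-continuous rewards satisfying a growth bound. Its proof passes through the equality of the strong and weak values [7], a route also taken recently by Bayraktar, Ekren and He [2] for optimal stopping. The obstacle to a direct proof is identified in [6, Remark 3.6]. A controller who restarts at time $\tau$ knows the past of the state, but has forgotten the past of the Brownian motion. That remark leaves open whether the obstacle belongs to the proof or to the principle.

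The closest later work that we know of is by Cosso, Gozzi, Kharroubi, Pham and Rosestolato [4]. They use a rich initial $\sigma$-field and prove a DPP with measurable rewards for a value function defined on random variables. To descend to laws they assume continuous rewards, and they show by an example that law invariance can fail otherwise. Other versions of the DPP under regularity assumptions appear in Bayraktar, Cosso and Pham [1], Denkert, Kharroubi and Pham [5] and, for closed-loop controls, Wu and Zhang [15].

A lack of initial randomness, as in the example of [4], readily produces a failure at one time (Example 3.4 below). This might suggest that the DPP fails only on some negligible set of times. We show that this is true for some control sets and false for others, and for scalar volatility control we give the complete answer. With $\mathrm dX=\alpha\,\mathrm dW$, an initial law of infinite support and bounded Borel rewards of the law of the path, three familiar control sets behave as follows.

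| Control set | Possible sets of times in $(0,T)$ at which the DPP holds |
|---|---|
| $[1,2]$ | only $(0,T)$ |
| $[-1,1]$ | exactly the complements of countable sets |
| $[0,1]$ | exactly the analytic sets, including the empty set |

The last two control sets generate the same laws in the weak sense. They differ in the controller's ability to observe noise without recording it in the state. This is possible precisely while the control lies in $U\cap(-U)$.

The main difficulty is the second regime. Since the reward is only Borel, the restarted control has to reproduce the law of the state exactly, although it has no spare randomness at the restarting time. We show that this can be done whenever the filtration of the state is right-continuous at that time. The construction redraws the forgotten noise at times decreasing to $\tau$. It uses the signs lost in Lévy's transform [14, Chapter VI], which also serves to conceal information in Rásonyi, Schachermayer and Warnung [13]. The approximation over shrinking initial intervals is inspired by the theory of standard filtrations; see Émery and Schachermayer [10] and Émery [9].

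We work throughout without common noise, which is the case $\ell=0$ of [6]. Our counterexamples thus lie within the framework of that paper. We do not prove our positive results in the presence of common noise.

Section 2 recalls the strong formulation. Section 3 states the results, and Section 4 proves them. Numbered references to [4], [6] and [7] follow the arXiv versions.

**Notations.** (i) We write $\mathcal C^n:=C([0,T],\mathbb R^n)$, with the uniform norm $\|\cdot\|$. For a path $w$, we set $w^s:=w_{s\vee\cdot}-w_s$. For a Polish space $E$, the set $\mathcal P(E)$ of probability measures carries the weak topology, and $\mathcal P_2(E)$ carries the Wasserstein distance $\mathcal W_2$. For $\nu\in\mathcal P(\mathcal C^n)$, $\nu(t)$ is the law of the path stopped at $t$.

(ii) We write $Y\sim Y'$ for equality in law. All $\sigma$-fields on probability spaces are completed. Countable sets may be finite or empty. A function $f$ is upper semi-analytic if every set $\{f>c\}$ is analytic.

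## 2 The strong formulation of the control problem

Let $(U,\rho)$ be a complete separable metric space, $u_0\in U$ and $n,d\ge1$. We are given Borel non-anticipative maps
$$
(b,\sigma,L):[0,T]\times\mathcal C^n\times\mathcal P(\mathcal C^n\times U)\times U\longrightarrow\mathbb R^n\times\mathbb R^{n\times d}\times\mathbb R,
$$
and a Borel map $g:\mathcal C^n\times\mathcal P(\mathcal C^n)\to\mathbb R$. We always assume that $L$ is bounded and that
$$
|(b,\sigma)(s,x,\bar\nu,u)|^2\le C\Big(1+\|x\|^2+\rho(u,u_0)^2+\int\big(\|y\|^2+\rho(u',u_0)^2\big)\bar\nu(\mathrm dy,\mathrm du')\Big).\tag{2.1}
$$

For $(t,\nu)\in[0,T]\times\mathcal P_2(\mathcal C^n)$, let $\Omega^t$ be the canonical space of a pair $(\zeta,W)$. Here $\zeta$ has law $\nu(t)$, and $W$ is an independent $d$-dimensional Brownian motion on $[t,T]$, equal to $0$ on $[0,t]$. Let $\mathbb F^t=(\mathcal F^t_s)_{s\ge t}$ be the completed filtration of $(\zeta,W)$. It is right-continuous.

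**Definition 2.1.** A strong control with initial condition $(t,\nu)$ is a pair $\gamma=(\alpha,X)$, where $\alpha$ is $U$-valued and $\mathbb F^t$-predictable, $X$ is continuous and $\mathbb F^t$-adapted, $\mathbb E[\|X\|^2+\int_t^T\rho(\alpha_s,u_0)^2\mathrm ds]<\infty$, $X_{t\wedge\cdot}=\zeta$, and
$$
\mathrm dX_s=b(s,X,\bar\mu_s,\alpha_s)\,\mathrm ds+\sigma(s,X,\bar\mu_s,\alpha_s)\,\mathrm dW_s\quad\text{on }[t,T],\qquad\bar\mu_s:=\mathcal L(X_{s\wedge\cdot},\alpha_s).\tag{2.2}
$$

This is [6, Definition 2.6] with $\ell=0$ and $p=2$. For Lipschitz coefficients, $\alpha$ determines $X$. Let $\Gamma_S(t,\nu)$ be the set of strong controls, and write $\mu_s:=\mathcal L(X_{s\wedge\cdot})$. With the conventions $\infty-\infty=\sup\emptyset=-\infty$, set
$$
J(t,\gamma):=\mathbb E\Big[\int_t^TL(s,X,\bar\mu_s,\alpha_s)\,\mathrm ds+g(X,\mu_T)\Big],\qquad V_S(t,\nu):=\sup_{\gamma\in\Gamma_S(t,\nu)}J(t,\gamma).
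$$

Without common noise, the stopping times allowed in [6, Theorem 3.4] are deterministic. We call the right-hand side of the DPP, as a function of that time, the *Bellman profile* of $(t,\nu)$:
$$
\Phi(\tau):=\sup_{\gamma\in\Gamma_S(t,\nu)}\Big\{\mathbb E\int_t^\tau L(s,X,\bar\mu_s,\alpha_s)\,\mathrm ds+V_S(\tau,\mu_\tau)\Big\},\qquad\tau\in(t,T).
$$
The DPP holds at $\tau$ if $\Phi(\tau)=V_S(t,\nu)$.

Say that $\gamma\in\Gamma_S(t,\nu)$ *restarts at* $\tau$ if, on $[\tau,T]$, $X$ is adapted and $\alpha$ has a predictable version for the filtration generated by $X_{\tau\wedge\cdot}$ and $W^\tau$.

**Lemma 2.2.** *One has $\Phi(\tau)=\sup\{J(t,\gamma):\gamma\in\Gamma_S(t,\nu)\text{ restarts at }\tau\}$. In particular, $\Phi\le V_S(t,\nu)$.*

*Proof.* For $\gamma\in\Gamma_S(t,\nu)$, the pair $(X_{\tau\wedge\cdot},W^\tau)$ has the law of the canonical pair on $\Omega^\tau$ for the initial condition $(\tau,\mu_\tau)$. Evaluating an element of $\Gamma_S(\tau,\mu_\tau)$ at this pair gives a continuation of $\gamma|_{[t,\tau]}$ which restarts at $\tau$. Every such continuation arises in this way, and the rewards of the two pieces add up. ∎

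## 3 The dynamic programming principle with Borel rewards

### 3.1 Volatility control: all possible Bellman profiles

Take $n=d=1$, $t=0$, $L=0$, and a reward $g$ depending only on the law of the path. The problem is
$$
V_S(0,\nu)=\sup_\alpha g\big(\mathcal L(X)\big),\qquad X_s=X_0+\int_0^s\alpha_r\,\mathrm dW_r,\qquad\alpha_r\in U.\tag{3.1}
$$
These dynamics satisfy all the hypotheses on the coefficients in [6] when $U$ is compact.

**Theorem 3.1.** *Let $U\subset\mathbb R$ be compact and contain two points with different absolute values. Let the law of $X_0$ be square-integrable with infinite support. Fix $v\in[0,1]$ and $f:(0,T)\to[0,v]$. There exists a Borel reward $g:\mathcal P(\mathcal C^1)\to[0,1]$ for which (3.1) has value $v$ and Bellman profile $f$ if and only if*

*(i) $f\equiv v$, in the case $U\cap(-U)=\emptyset$;*

*(ii) $f=v$ outside a countable set, in the case $U=-U$;*

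*(iii) $f$ is upper semi-analytic, in the remaining case.*

*Moreover, let $D$ be any countable subset of $(0,T)$ in case (ii), and let $D=(0,T)$ in case (iii). Then there is a law $Q$ such that the upper semi-continuous reward $g=\mathbf 1_{\{Q\}}$ has value $1$ and Bellman profile $1-\mathbf 1_D$.*

In case (iii), the inequality $\Phi\le V_S$ and upper semi-analyticity are therefore all that survives of the DPP. This case includes the uniformly elliptic model with $U=\{-1,1,2\}$.

### 3.2 General coefficients: countably many exceptional times

The restriction in Theorem 3.1(ii) is an instance of a general result.

**Assumption 3.2.** One of the following conditions holds.

(a) The last column of $\sigma$ is identically zero.

(b) $U=-U$ is a closed subset of a Euclidean space; $b$ and $L$ are even in $u$ and $\sigma$ is odd in $u$; and $(b,\sigma,L)$ depend on $\bar\nu$ only through its marginal on $\mathcal C^n$.

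**Theorem 3.3.** *In the setting of Section 2, let Assumption 3.2 hold. For every $(t,\nu)\in[0,T)\times\mathcal P_2(\mathcal C^n)$, the DPP holds at all but countably many $\tau\in(t,T)$.*

No continuity of the coefficients or rewards is required. Under (a), they may depend on the joint law of the path and the control. The exceptional set can be non-empty even for Markovian data.

**Example 3.4.** Let $T=2$, $n=d=1$, $U=[-1,1]$, $\sigma=0$, $L=0$, $b=2(s-1)^+u$ and $X_0=0$. Let $g$ equal $1$ if $X_2$ has mean $0$ and variance $1$, and $0$ otherwise. From time $0$, using $\operatorname{sgn}(W_1)$ on $(1,2]$ earns $1$.

Since $|X_2|\le1$, any control earning $1$ is equal on $(1,2]$ to a fair random sign which is constant in time. Blumenthal's law forbids this for a control starting at $(1,\delta_0)$. As $\mu_1=\delta_0$ for every control, $\Phi(1)=0$.

### 3.3 The hypotheses of the strong DPP

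We finally relax the three hypotheses of [6, Theorem 3.4] one at a time. Continuity in the measure variable refers to $\mathcal W_2$ on $\mathcal P_2$, which contains all the laws that occur.

**Corollary 3.5.** *Let $n=d=1$, $T=3$, $U=\{-1,1,2\}$ and $L=0$. In each of the following classes there is a problem with bounded coefficients and $1\le|\sigma|\le2$ for which, from some square-integrable initial law at time $0$, the DPP fails at every $\tau\in(0,1)$.*

*(i) $b=0$, $\sigma$ is independent of $x$ and Lipschitz in $\bar\nu$, and $g(x,\mu)=\mathbf 1_F(x)$ for a closed set $F\subset\mathcal C^1$.*

*(ii) $\sigma=\sigma(s,u)$, $g(x,\mu)=x_T$, and $b=b(s,\bar\nu)$ has modulus of continuity $C\omega$ in $\bar\nu$. Here $\omega$ is any prescribed concave modulus with $\int_0^1\mathrm dr/\omega(r)<\infty$.*

*(iii) $b=0$, $\sigma=\sigma(s,u)$, and $g$ is continuous with $|g(x,\mu)|\le\|x\|^{2+\delta}$. Here $\delta>0$ is prescribed.*

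In (i), the reward does not depend on the law. The interaction in the volatility suffices to break the DPP, as anticipated in the introduction of [6]. Part (ii) covers every Hölder exponent below $1$, and every concave modulus violating Osgood's condition. Part (iii) should be compared with the quadratic growth allowed in [7, Assumption 2.1] for $p=2$.

## 4 Proofs of the main results

### 4.1 Technical lemmata

**Lemma 4.1.** *Let $Z_k\to Z$ in probability in a Polish space, where all the $Z_k$ have the same law. Then $Z$ has this law, and $\varphi(Z_k)\to\varphi(Z)$ in probability for every Borel map $\varphi$ into a Polish space.*

*Proof.* The first claim is clear. By Lusin's theorem, $\varphi$ is uniformly continuous on a compact set of mass at least $1-\varepsilon$ for the common law. Both $Z_k$ and $Z$ lie in this set with probability at least $1-2\varepsilon$. ∎

Work on $\Omega^\tau$, and write $W^{(d)}$ for the last coordinate of $W$. Let $S$ be a diagonal matrix with diagonal entries $\pm1$ and $S_{dd}=-1$. Given countably many disjoint non-empty intervals $J_m=(r'_m,r_m]\subset(\tau,T]$, set
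$$
\chi_s:=\sum_m\mathbf 1_{J_m}(s)\mathbf 1_{\{W^{(d)}_s<W^{(d)}_{r'_m}\}},\qquad\widetilde W:=\int_\tau^{\tau\vee\cdot}S^{\chi_s}\,\mathrm dW_s,\qquad\varepsilon_m:=\operatorname{sgn}\big(W^{(d)}_{r_m}-W^{(d)}_{r'_m}\big).
$$

**Lemma 4.2.** *The process $\widetilde W$ is an $\mathbb F^\tau$-Brownian motion. The $\varepsilon_m$ are independent fair signs, jointly independent of $(\zeta,\widetilde W)$, and $\varepsilon_m$ is $\mathcal F^\tau_{r_m}$-measurable.*

*Proof.* The first assertion is Lévy's characterisation, and the last is immediate. Multiply the increments of $W$ on a single interval $J_m$ by $S$. This preserves the law of $(\zeta,W)$ and replaces $\chi$ by $1-\chi$ almost everywhere on $J_m$. Since $S^{1-\chi}S=S^\chi$, it leaves $\widetilde W$ unchanged. It reverses $\varepsilon_m$ and no other sign. Hence the conditional law of $(\varepsilon_m)$ given $(\zeta,\widetilde W)$ is invariant under each coordinate flip, and must be the uniform product measure. ∎

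### 4.2 Proof of Theorem 3.3

For $\gamma=(\alpha,X)\in\Gamma_S(t,\nu)$, let $\mathcal X_s:=\sigma(X_{s\wedge\cdot})$ and $\mathcal X_{\tau+}:=\bigcap_{s>\tau}\mathcal X_s$.

**Proposition 4.3.** *Let Assumption 3.2 hold, $\gamma\in\Gamma_S(t,\nu)$ and $\tau\in(t,T)$. If $\mathcal X_{\tau+}=\mathcal X_\tau$, there is $\gamma'\in\Gamma_S(\tau,\mu_\tau)$ whose state has the same law as $X$, and such that*
$$
J(\tau,\gamma')=\mathbb E\Big[\int_\tau^TL(s,X,\bar\mu_s,\alpha_s)\,\mathrm ds+g(X,\mu_T)\Big].
$$

The condition is also necessary. Indeed, for a control in $\Gamma_S(\tau,\mu_\tau)$, one has $\mathcal X_{\tau+}\subset\mathcal F^\tau_{\tau+}=\sigma(\zeta)=\mathcal X_\tau$.

*Proof.* Let $H:=(\zeta,W)$ be the canonical pair on $\Omega^t$, with values in $E:=\mathcal C^n\times\mathcal C^d$. Write $X=F(H)$ and $\alpha_s=A(s,H)$, where $F$ and $A$ are Borel and $A$ is predictable for the canonical filtration. For $h=(x,w)\in E$ and $w'\in\mathcal C^d$, put
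$$
h\oplus_sw':=\big(x,\;w_{s\wedge\cdot}+(w')^s\big).
$$
This operation is jointly continuous in $(h,s,w')$. Since $X$ is adapted, $F(H)_{s\wedge\cdot}$ is almost surely a Borel function of $(\zeta,W_{s\wedge\cdot})$. The same holds for every copy of $H$.

By the *frozen equation* we mean (2.2) with the flow $(\bar\mu_s)$ of $\gamma$ held fixed. For any $H'\sim H$, the pair $(A(\cdot,H'),F(H'))$ solves the frozen equation, driven by the second component of $H'$.

*Step 1: redrawing the past.* Fix a Borel isomorphism $\iota:E\to(0,1)$. For $s\in[\tau,T)$, let $q_s(y,\cdot)$ be the quantile function of a regular conditional law of $\iota(H)$ given $X_{s\wedge\cdot}=y$. Set $R_s(y,u):=\iota^{-1}(q_s(y,u))$ for $u\in(0,1)$.

Suppose that $Y\sim X_{s\wedge\cdot}$, that $\xi$ is uniform on $(0,1)$, that $\widetilde W^s$ is a Brownian motion on $[s,T]$, and that these three are independent. Then $(Y,R_s(Y,\xi))\sim(X_{s\wedge\cdot},H)$. Replacing the increments after $s$ by those of $\widetilde W$ changes neither the law of this copy of $H$ nor its past. Therefore
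$$
H':=R_s(Y,\xi)\oplus_s\widetilde W\quad\text{satisfies}\quad H'\sim H,\qquad F(H')_{s\wedge\cdot}=Y.\tag{4.1}
$$

Now let $\xi$ be uniform and independent of $X$. We claim that
$$
R_s(X_{s\wedge\cdot},\xi)\longrightarrow R_\tau(X_{\tau\wedge\cdot},\xi)\quad\text{in probability as }s\downarrow\tau.\tag{4.2}
$$
Along any sequence decreasing to $\tau$, backward martingale convergence gives $\mathcal L(\iota(H)\,|\,\mathcal X_s)\to\mathcal L(\iota(H)\,|\,\mathcal X_{\tau+})$ weakly, almost surely. The limit is $\mathcal L(\iota(H)\,|\,\mathcal X_\tau)$ by hypothesis. Weak convergence implies almost everywhere convergence of quantile functions, so $q_s(X_{s\wedge\cdot},\xi)\to q_\tau(X_{\tau\wedge\cdot},\xi)$ almost surely along the sequence. These variables all have the law of $\iota(H)$, and Lemma 4.1 gives (4.2).

*Step 2: approximations with the exact law.* Take independent variables $\zeta',\widetilde W,\xi_1,\xi_2,\dots$, where $\zeta'$ has law $\mu_\tau$, $\widetilde W$ is a Brownian motion on $[\tau,T]$, and the $\xi_j$ are uniform. Let $T=s_0>s_1>s_2>\cdots>\tau$ be times to be chosen in Step 3. For $k\ge1$, define
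$$
\begin{aligned}
H^{k,k}&:=R_\tau(\zeta',\xi_k)\oplus_\tau\widetilde W,\\
H^{k,j}&:=R_{s_j}\big(F(H^{k,j+1})_{s_j\wedge\cdot},\xi_j\big)\oplus_{s_j}\widetilde W,\qquad j=k-1,\dots,1.
\end{aligned}\tag{4.3}
$$
Put $X^k:=F(H^{k,1})$. Put $\alpha^k_s:=A(s,H^{k,j})$ on $(s_j,s_{j-1}]$ for $j<k$, and $\alpha^k_s:=A(s,H^{k,k})$ on $(\tau,s_{k-1}]$.

The path $F(H^{k,j+1})_{s_j\wedge\cdot}$ is a function of $\zeta'$, $\xi_{j+1},\dots,\xi_k$ and $\widetilde W_{s_j\wedge\cdot}$. Thus (4.1) applies at each stage of the recursion. It shows that $H^{k,j}\sim H$, and that $X^k=F(H^{k,j})$ on $[0,s_{j-1}]$, for $1\le j\le k$. Consequently,
$$
X^k_{\tau\wedge\cdot}=\zeta',\qquad X^k\sim X,\qquad\mathcal L(X^k_{s\wedge\cdot},\alpha^k_s)=\bar\mu_s\quad\text{for a.e. }s>\tau.\tag{4.4}
$$
On the interval where $H^{k,j}$ is used, its Brownian increments are those of $\widetilde W$. Hence $(\alpha^k,X^k)$ solves the frozen equation on $[\tau,T]$, driven by $\widetilde W$, in the filtration
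$$
\widetilde{\mathcal F}_s:=\sigma\big(\zeta',(\xi_j)_{j\ge1},\widetilde W_{s\wedge\cdot}\big).
$$

*Step 3: choice of the times.* Suppose that $s_1,\dots,s_{k-1}$ have been chosen. The recursion (4.3) gives a Borel map $\Psi_k$, depending only on these times, such that
$$
(X^k,\alpha^k)=\Psi_k(H^{k,k},\xi_1,\dots,\xi_{k-1}).
$$
Here controls are regarded as elements of the Polish space $L^0((\tau,T];U)$, and the required increments of $\widetilde W$ are read from $H^{k,k}$. For any $s_k\in(\tau,s_{k-1})$, the same map gives
$$
\Psi_k(H^{k+1,k},\xi_1,\dots,\xi_{k-1})=(X^{k+1},\widehat\alpha),\qquad\widehat\alpha=\alpha^{k+1}\text{ on }(s_k,T].
$$

The process $Y:=F(H^{k+1,k+1})$ does not depend on the choice of $s_k$. It has the law of $X$, is independent of $\xi_k$, and satisfies $Y_{\tau\wedge\cdot}=\zeta'$. By (4.2), as $s_k\downarrow\tau$,
$$
H^{k+1,k}=R_{s_k}(Y_{s_k\wedge\cdot},\xi_k)\oplus_{s_k}\widetilde W\longrightarrow R_\tau(\zeta',\xi_k)\oplus_\tau\widetilde W=H^{k,k}
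$$
in probability. Both sides have the law of $H$ and are independent of $(\xi_1,\dots,\xi_{k-1})$, so Lemma 4.1 applies to $\Psi_k$. We may therefore choose $s_k<\min(s_{k-1},\tau+2^{-k})$ such that
$$
\mathbb E\Big[1\wedge\|X^{k+1}-X^k\|+\int_\tau^T1\wedge\rho(\alpha^{k+1}_s,\alpha^k_s)\,\mathrm ds\Big]\le2^{1-k}.
$$
The sequence $(s_k)$ is deterministic, and its choice involves only joint laws.

*Step 4: the limit.* By Step 3, $X^k\to X'$ in probability and $\alpha^k\to\alpha'$ in $\mathrm ds\otimes\mathrm d\mathbb P$-measure, for some pair $(\alpha',X')$. Under $\mathrm ds\otimes\mathrm d\mathbb P$, the triple $(s,X^k_{s\wedge\cdot},\alpha^k_s)$ has distribution $\mathrm ds\,\bar\mu_s$ for every $k$. So the limit satisfies (4.4), and in particular the integrability condition of Definition 2.1.

By Lemma 4.1, the processes $(b,\sigma)(s,X^k,\bar\mu_s,\alpha^k_s)$ converge in measure to $(b,\sigma)(s,X',\bar\mu_s,\alpha'_s)$. They are identically distributed, and square-integrable by (2.1), so they converge in $L^2$. Thus $(\alpha',X')$ solves the frozen equation driven by $\widetilde W$. By (4.4), it solves (2.2) with this Brownian motion.

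On $(s_j,s_{j-1}]$, with $j\le k$, the pair $(\alpha^k,X^k)$ uses only $\zeta'$, $\xi_j,\dots,\xi_k$ and the past of $\widetilde W$. On $(s_k,T]$ it is therefore predictable for the filtration
$$
\widehat{\mathcal F}_s:=\sigma\big(\zeta',\widetilde W_{s\wedge\cdot},\ \xi_j:s_j\le s\big).
$$
Since $s_k\downarrow\tau$, the limit $X'$ is adapted to this filtration and $\alpha'$ has a predictable version for it.

*Step 5: realisation on $\Omega^\tau$.* Choose $r_m\downarrow\tau$ strictly, with $r_1\le T$. Apply Lemma 4.2 with $J_m=(r_{m+1},r_m]$, taking $S=\operatorname{diag}(1,\dots,1,-1)$ under Assumption 3.2(a) and $S=-I_d$ under (b). Choose disjoint infinite sets $M_j\subset\{m:r_m\le s_j\}$, and use the signs $(\varepsilon_m)_{m\in M_j}$ as the binary digits of $\xi_j$.

With $\zeta':=\zeta$, these variables have the joint law required in Step 2. Moreover $\xi_j$ is $\mathcal F^\tau_{s_j}$-measurable, so $\widehat{\mathcal F}_s\subset\mathcal F^\tau_s\cap\widetilde{\mathcal F}_s$. As $\widetilde W$ is a Brownian motion in both larger filtrations, the stochastic integral of Step 4 is the same in both.

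Under (a), $\sigma\,\mathrm d\widetilde W=\sigma\,\mathrm dW$, and we take $\gamma':=(\alpha',X')$. Under (b), $\mathrm d\widetilde W=(-1)^\chi\mathrm dW$, and we take $\gamma':=((-1)^\chi\alpha',X')$; the symmetries in (b) preserve both the equation and the running reward. In either case $\gamma'\in\Gamma_S(\tau,\mu_\tau)$, and (4.4) gives the stated reward. ∎

*Proof of Theorem 3.3.* If $\Gamma_S(t,\nu)$ is empty, both sides of the DPP are $-\infty$. Otherwise, fix $\gamma\in\Gamma_S(t,\nu)$. The spaces $L^2(\mathcal X_{\tau+})\ominus L^2(\mathcal X_\tau)$, $\tau\in(t,T)$, are mutually orthogonal in a separable Hilbert space. Hence $\mathcal X_{\tau+}\ne\mathcal X_\tau$ only on a countable set $D(\gamma)$. For $\tau\notin D(\gamma)$, Proposition 4.3 gives $\Phi(\tau)\ge J(t,\gamma)$.

Take a maximising sequence $(\gamma_i)$. Outside $\bigcup_iD(\gamma_i)$ we obtain $\Phi(\tau)\ge V_S(t,\nu)$, and Lemma 2.2 gives the reverse inequality. ∎

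### 4.3 Proof of Theorem 3.1

For $\tau\in[0,T)$, let $\mathcal S_\tau$ be the set of laws of $X$ in (3.1) under controls which restart at $\tau$. Thus $\mathcal S_0$ consists of all attainable laws. By Lemma 2.2,
$$
V_S(0,\nu)=\sup_{\mathcal S_0}g,\qquad\Phi(\tau)=\sup_{\mathcal S_\tau}g.\tag{4.5}
$$
The proof of that lemma also shows that $Q\in\mathcal S_\tau$ if and only if $Q\in\mathcal S_0$ and $Q$ is the law of the state for some element of $\Gamma_S(\tau,Q)$.

#### Necessity

In case (i), $0\notin U$ and $u\mapsto u^2$ is injective on $U$. The control $\alpha$ is therefore recovered, almost everywhere, from $\mathrm d\langle X\rangle/\mathrm ds$, and $W=\int\alpha^{-1}\mathrm dX$. Hence $\mathcal F^0_\tau=\mathcal X_\tau$, every control restarts at every time, and $\Phi$ is constant and equal to the value.

Case (ii) follows from Theorem 3.3, since Assumption 3.2(b) holds.

For case (iii), let $\mathcal A$ be the set of $U$-valued predictable processes on $\Omega^0$. It is a closed subset of a separable $L^2$ space. For $(\tau,\alpha)\in(0,T)\times\mathcal A$, put $K^\tau:=\int_\tau^{\tau\vee\cdot}\alpha_s\,\mathrm ds$ and
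$$
e(\tau,\alpha):=\inf_h\mathbb E\big\|K^\tau-h(X_{\tau\wedge\cdot},W^\tau)\big\|,
$$
where $h$ ranges over the bounded continuous maps from $\mathcal C^1\times\mathcal C^1$ to $\mathcal C^1$. Each expectation is continuous in $(\tau,\alpha)$, so $\{e=0\}$ is a $G_\delta$ set.

By the density of bounded continuous maps in $L^1$, $e(\tau,\alpha)=0$ if and only if $K^\tau$ is a measurable function of $(X_{\tau\wedge\cdot},W^\tau)$. In that case, since $K^\tau_s$ is $\mathcal F^0_s$-measurable and $W^s$ is independent of $\mathcal F^0_s$ for $s\ge\tau$,
$$
K^\tau_s=\mathbb E[K^\tau_s\,|\,X_{\tau\wedge\cdot},W^\tau]=\mathbb E[K^\tau_s\,|\,X_{\tau\wedge\cdot},W^\tau_{s\wedge\cdot}].
$$
Thus $e(\tau,\alpha)=0$ exactly when the control restarts at $\tau$. The map $\alpha\mapsto\mathcal L(X)$ is continuous. By (4.5), the set $\{\Phi>c\}$ is the projection of the Borel set $\{(\tau,\alpha):e(\tau,\alpha)=0,\ g(\mathcal L(X))>c\}$, and is analytic.

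#### Laws with prescribed restarting times

In cases (ii) and (iii), choose $a\in U\cap(-U)$ and $c\in U$ with $|a|\ne|c|$. In case (iii), choose them so that $-c\notin U$. Since the law of $X_0$ has infinite support, there is a Borel partition $(E_k)_{k\ge0}$ of $\mathbb R$ into sets of positive mass.

Let $N\subset\{1,2,\dots\}$, let $I_k=[p_k,q_k]\subset(0,T)$ for $k\in N$, and let $z\in[0,T]$. In case (ii), we require $p_k=q_k$. Take a Brownian motion $\beta$ and a fair sign $\varepsilon$ such that $X_0,\beta,\varepsilon$ are independent. On $\{X_0\in E_k\}$, for $k\in N$, set
$$
\theta_s:=\begin{cases}a,&s\le p_k,\\ c,&p_k<s\le q_k,\\ a\mathbf 1_{\{\varepsilon=1\}}+c\mathbf 1_{\{\varepsilon=-1\}},&s>q_k.\end{cases}
$$
On the rest of the space, set $\theta:=a\mathbf 1_{[0,z]}+c\mathbf 1_{(z,T]}$. Let $Q$ be the law of $X_0+\int_0^\cdot\theta_s\,\mathrm d\beta_s$.

**Lemma 4.4.** *One has $Q\in\mathcal S_0$. For $\tau\in(0,T)$, one has $Q\in\mathcal S_\tau$ if and only if $\tau\notin\bigcup_{k\in N}I_k$.*

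*Proof.* Let $\tau\in[0,T)$ lie in none of the $I_k$. We construct a control in $\Gamma_S(\tau,Q)$ with state law $Q$, separately on each event $\{\zeta_0\in E_k\}$.

- If $k\notin N$, use the deterministic control $\theta$.
- If $k\in N$ and $\tau>q_k$, the sign $\varepsilon$ is determined by the quadratic variation of $\zeta$ on $[q_k,\tau]$. Use the corresponding constant control, $a$ or $c$.
- If $k\in N$ and $\tau<p_k$, apply Lemma 4.2 to the single interval $(\tau,p_k]$, with $S=-1$. It gives a Brownian motion $\widetilde W$ and a fair sign which is known at time $p_k$ and independent of $(\zeta,\widetilde W)$. Define $\theta$ with this sign, and use $\alpha:=(-1)^\chi\theta$. This control takes values in $U$, because $\chi$ vanishes after $p_k$ and $\pm a\in U$. It satisfies $\alpha\,\mathrm dW=\theta\,\mathrm d\widetilde W$.

In each case, the conditional law of the continuation given $\zeta$ is the one prescribed by $Q$. Taking $\tau=0$ gives $Q\in\mathcal S_0$, and the other values of $\tau$ then give $Q\in\mathcal S_\tau$.

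Conversely, suppose that $\tau\in I_k=[p,q]$ and that $(\alpha,X)\in\Gamma_S(\tau,Q)$ has state law $Q$. Let $G:=\{X_0\in E_k\}$. On $G$, the quadratic variation forces $\alpha^2=c^2$ almost everywhere on $[\tau,q]$. Either this interval is a single point, or $-c\notin U$, in which case $\alpha=c\ne0$ on it. In both situations, $(\zeta,W_{q\wedge\cdot})$ is a function of $X_{q\wedge\cdot}$ on $G$.

Let $G'\subset G$ be the event that $\langle X\rangle$ has slope $c^2$ on $(q,T]$. Under $Q$, the slope on this interval is almost surely constant on $G$. So $G'\in\mathcal F^\tau_s$ for every $s>q$, and $G'\in\mathcal F^\tau_q$ by right-continuity. It follows that $G'\in\mathcal X_q$. But the definition of $Q$ gives $\mathbb P(G'\,|\,\mathcal X_q)=\frac12\mathbf 1_G$, and $\mathbb P(G)>0$. This is a contradiction. ∎

#### Sufficiency

In case (i), take $g\equiv v$.

In case (ii), Lemma 4.4 gives, for each countable $D\subset(0,T)$, a law $Q_D\in\mathcal S_0$ which belongs to $\mathcal S_\tau$ exactly when $\tau\notin D$. Distinct sets $D$ give distinct laws. The reward $\mathbf 1_{\{Q_D\}}$ proves the last assertion of the theorem in this case.

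Given $f$, let $D:=\{f<v\}$ and
$$
g:=v\mathbf 1_{\{Q_D\}}+\sum_{s\in D}f(s)\mathbf 1_{\{Q_{D\setminus\{s\}}\}}.
$$
The value is $v$. For $\tau\notin D$, one has $Q_D\in\mathcal S_\tau$, so $\Phi(\tau)=v$. For $\tau\in D$, the only law in this sum which belongs to $\mathcal S_\tau$ is $Q_{D\setminus\{\tau\}}$, so $\Phi(\tau)=f(\tau)$.

In case (iii), put $B_j:=[\frac1{j+2},1-\frac1{j+2}]$ for $j\ge1$. The intervals $I_j=TB_j$ cover $(0,T)$. They give a law $Q_*\in\mathcal S_0$ which belongs to no $\mathcal S_\tau$ with $\tau\in(0,T)$. The reward $\mathbf 1_{\{Q_*\}}$ proves the last assertion of the theorem.

For $(s,z)\in(0,T)\times[0,T]$, let $Q_{s,z}$ be the law constructed from $z$ and the intervals
$$
I_{2j-1}=sB_j,\qquad I_{2j}=s+(T-s)B_j,\qquad j\ge1.
$$
Their union is $(0,T)\setminus\{s\}$. Hence $Q_{s,z}\in\mathcal S_0$, and for $\tau\in(0,T)$,
$$
Q_{s,z}\in\mathcal S_\tau\iff\tau=s.\tag{4.6}
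$$
The map $(s,z)\mapsto Q_{s,z}$ is continuous, because $\theta$ depends continuously on $(s,z)$ in $L^2$. It is injective: $s$ is determined by (4.6), and $z$ by the quadratic variation on $\{X_0\in E_0\}$. By the Lusin–Souslin theorem [11, Theorem 15.1], its image is Borel and its inverse is Borel. This image does not contain $Q_*$.

Now let $f$ be upper semi-analytic. Choose disjoint non-degenerate closed intervals $Z_r\subset[0,T]$, indexed by the rationals $r\in[0,v)$. The analytic set $\{f>r\}$ is the projection of a Borel set $\Lambda_r\subset(0,T)\times Z_r$. The function $h:=\sum_rr\mathbf 1_{\Lambda_r}$ is Borel, takes values in $[0,v]$, and satisfies $\sup_zh(s,z)=f(s)$. Define
$$
g(Q_*):=v,\qquad g(Q_{s,z}):=h(s,z),\qquad g:=0\ \text{elsewhere}.
$$
Then $g$ is Borel. By (4.5) and (4.6), the value is $v$ and $\Phi(\tau)=\sup_zh(\tau,z)=f(\tau)$. ∎

### 4.4 Proof of Corollary 3.5

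Let $X_0$ have a square-integrable law with infinite support. For (iii), require also that $\mathbb E|X_0|^{2+\delta}=\infty$. Let $Q_*$ be the law given by Theorem 3.1(iii) for $U=\{-1,1,2\}$ and horizon $1$. For a law $\mu$ on $C([0,3],\mathbb R)$, set
$$
\Delta(\mu):=1\wedge\mathcal W_2\big(\mu|_{[0,1]},Q_*\big),
$$
and define $\Delta(\bar\nu)$ through the first marginal of $\bar\nu$. This function is $1$-Lipschitz.

In all three problems, take $b=0$ and $\sigma=u$ on $[0,1)$. The coefficients will not depend on the control afterwards. Some strong control on $[0,1]$ achieves $\Delta=0$, whereas every control restarting at a time $\tau\in(0,1)$ has $\Delta>0$. By Lemma 2.2, it suffices to separate the rewards in these two situations by a fixed gap.

(i) On $[1,3]$, take $b=0$ and $\sigma=1+\Delta(\bar\nu)$. By inner regularity, there is a compact set $K\subset C([1,3],\mathbb R)$ of Wiener measure $\kappa>0$, all of whose elements have dyadic quadratic variation $2$. Let
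$$
F:=\{x:(x_s-x_1)_{s\in[1,3]}\in K\}.
$$
If $\Delta=0$, the reward is $\kappa$. If $\Delta>0$, the quadratic variation on $[1,3]$ is $2(1+\Delta)^2$ almost surely, and the reward is $0$.

(ii) Take $\sigma=1$ on $[1,3]$ and $b=-\Delta(\bar\nu)$ on $[1,2)$. On $[2,3]$, take
$$
b(s,\bar\nu):=\omega\Big(1\wedge\Big(\int(x_s-x_1)\,\bar\nu(\mathrm dx,\mathrm du)\Big)^+\Big)
$$
for $\bar\nu\in\mathcal P_2$, and $b:=0$ otherwise. Concavity of $\omega$ shows that $b$ has modulus $C\omega$.

For any strong control, $m_s:=\mathbb E[X_s-X_1]$ satisfies $m_2=-\Delta$ and $\dot m=\omega(1\wedge m^+)$ on $[2,3]$. The reward is $\mathbb E[X_0]+m_3$. If $\Delta>0$, then $m$ stays at $-\Delta$, and the reward is less than $\mathbb E[X_0]$.

If $\Delta=0$, we use the classical non-zero solution of this differential equation, defined by
$$
\int_0^{m_s}\frac{\mathrm dy}{\omega(1\wedge y)}=s-2,\qquad s\in[2,3].
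$$
With $m=0$ on $[1,2]$, the process $X_s=X_1+m_s+W_s-W_1$ is a strong solution on $[1,3]$. Its reward is $\mathbb E[X_0]+m_3$, where $m_3>0$ depends only on $\omega$.

(iii) Take $b=0$ and $\sigma=1$ on $[1,3]$, and $g(x,\mu):=-\Delta(\mu)|x_0|^{2+\delta}$. The reward is $0$ if $\Delta=0$, and $-\infty$ otherwise. ∎
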